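# A geometric-mean threshold for bounded correlation clustering when clustering itself is easy

Claude

*Autonomous unpublished manuscript*

**Abstract** Bounded correlation clustering asks for the fewest edge deletions after which a signed graph has a clustering with at most $\mu_{\rm fp}$ false positives and $\mu_{\rm fn}$ false negatives. The guarantee of Geerts and Ndindi contains an additive term proportional to $\mu_{\rm fp}+\mu_{\rm fn}$. We determine the best possible guarantee on unweighted graphs for algorithms that have an exact solver for ordinary correlation clustering. If no deletion is needed, it is $\sqrt{\mu_{\rm fp}\mu_{\rm fn}}$ deletions, and we give a closed formula for every value of the optimum. If the deletions and both bounds may grow by a common factor, the best factor is 2 without immutable edges and 3 with them. These lower bounds already hold when all negative edges share a vertex, in which case the solver is a minimum cut. We prove that any constant-factor improvement, by a polynomial-time algorithm that also outputs its clustering, would approximate carving-width within a constant. By a recent preprint of Bonnet, this would imply P = NP. In the same sense, on complete graphs the two bounds cannot be met up to any constant factor.

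**Keywords** Clustering · Multicut · Hardness of approximation · Carving-width

## 1 Introduction

In correlation clustering [3], edges labeled "+" or "−" say which objects are similar and which are not. A clustering makes a *false positive* when it keeps a negative edge inside a cluster, and a *false negative* when it cuts a positive edge.

Geerts and Ndindi [10] let a user bound the two kinds of error separately, by $\mu_{\rm fp}$ and $\mu_{\rm fn}$. They look for a smallest set $\Delta E$ of edges whose deletion makes the bounds attainable. Let OPT be its size and $k$ the number of negative edges. Their analysis of region growing [10, Eq. (2)] gives

$$|\Delta E|\le 4\ln(k+1)\,(\mathrm{OPT}+\mu_{\rm fp}+\mu_{\rm fn}).\tag{1}$$

They consider this estimate pessimistic, and ask how the budget variables of their linear program could be put to better use [10, Sect. 5.3].

There are two losses in (1). The logarithm is inherited from MULTICUT and is present even when both bounds are zero. The additive term belongs to the bounded problem. To isolate it, we give the algorithm a *solver*: an oracle that returns an optimal correlation clustering of the input graph under any edge weights. The answer is then the function

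$$\Gamma(\delta,\mu_{\rm fp},\mu_{\rm fn})=\frac{\delta}{2}+\sqrt{\frac{\delta^2}{4}+\mu_{\max}(\mu_{\min}+\delta)},\tag{2}$$

where $\delta$ stands for OPT, and $\mu_{\min},\mu_{\max}$ are the smaller and the larger bound. It equals $\sqrt{\mu_{\rm fp}\mu_{\rm fn}}$ when $\delta=0$, and $\delta+\mu$ when both bounds equal $\mu$.

We call a task *hard* if a polynomial-time algorithm for it yields a polynomial-time constant-factor approximation for carving-width. By Bonnet's theorem [4], which builds on the preprint [16], a hard task has no polynomial-time algorithm unless P = NP. Our graphs are unweighted, and algorithms return a clustering along with $\Delta E$, as region growing can. The contributions are as follows.

- With a solver, $\Gamma(\mathrm{OPT},\mu_{\rm fp},\mu_{\rm fn})$ deletions suffice. Achieving $(1-\varepsilon)\Gamma$ is hard at every fixed proportion of the three parameters for which $\Gamma$ exceeds the optimum (Theorem 1).
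- With a solver, we determine exactly which approximation factors can be had by raising the error bounds. Immutable edges change the answer: the best common factor moves from 2 to 3 (Theorem 2).
- On complete graphs, meeting both bounds up to any constant factor is hard, although ordinary correlation clustering has constant-factor approximations there. Hence approximating LambdaCC within a constant independent of its parameter is hard (Theorem 3).

The lower bounds in Theorems 1 and 2 hold when all negative edges share a vertex, and also for BOUNDED MULTICUT with a single source–sink pair. No oracle is needed in these cases, so there the thresholds are those of ordinary polynomial time.

**Organization of the paper.** Section 2 illustrates the obstruction. Section 3 gives the definitions and the source of hardness. Section 4 proves the upper bound and Sect. 5 the matching lower bound. Section 6 treats revised bounds and immutable edges, and Sect. 7 complete graphs. Sections 8 and 9 discuss related work and conclude.

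## 2 Motivating example

**Example 1** Take a vertex $s$ and 300 objects. Join each object to $s$ by one negative edge and by two positive paths of length two. An object costs one false positive if it joins $s$, and two false negatives otherwise. Let $\mu_{\rm fp}=100$ and $\mu_{\rm fn}=400$. Placing 100 objects with $s$ meets both bounds.

Now tie the objects together by so many positive paths that they must share a cluster. The choice is then between 300 false positives and 600 false negatives. Either one exceeds its bound by $200=\sqrt{100\cdot400}$. □

Our lower bound ties the objects together along a graph that can be divided cheaply, but in which cheap balanced cuts are difficult to find. The mixed solution then exists, while any algorithm that improves on the two extreme solutions exposes such a cut.

## 3 The problem and the source of hardness

### 3.1 Problem statement

Let $G=(V,E^+\cup E^-)$ be a simple unweighted signed graph with edge set $E$. For a clustering $\mathcal C$, let ${\rm fp}(\mathcal C)$ and ${\rm fn}(\mathcal C)$ count its false positives and false negatives in $G$. A *repair* is a set $\Delta E\subseteq E$ together with a clustering that has at most $\mu_{\rm fp}$ false positives and at most $\mu_{\rm fn}$ false negatives outside $\Delta E$. Its size is $|\Delta E|$. Relabeling edges offers no advantage over deleting them [10, Proposition 1].

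**Problem 1** (BOUNDED CORRELATION CLUSTERING [10]) For a graph $G$ and nonnegative integers $\mu_{\rm fp},\mu_{\rm fn}$, compute a repair of the minimum size OPT. □

Write $x^+=\max(x,0)$. The smallest repair with a given clustering $\mathcal C$ has size

$$({\rm fp}(\mathcal C)-\mu_{\rm fp})^++({\rm fn}(\mathcal C)-\mu_{\rm fn})^+ .\tag{3}$$

A *star instance* is one in which all negative edges meet a vertex $s$. Given such an instance, replace every negative edge $sv$ by a negative edge $vt$, where $t$ is a new vertex. The errors of any clustering then separate $s$ from $t$. Conversely, suppose that an edge set separates $s$ from $t$, and let $S$ be the component of $s$ after its removal. The set contains all errors of the clustering $\{S,V\setminus S\}$. This proves the following.

**Observation 1** *On star instances, a solver is a minimum $s$–$t$ cut computation. Moreover, every star instance is equivalent to an instance of* BOUNDED MULTICUT *[10, Problem 2] with one source–sink pair.*

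### 3.2 Carving-width

For a graph $H$ and $X\subseteq V(H)$, let $\partial X$ be the set of edges with exactly one end in $X$. A *carving* splits $V(H)$ recursively into two nonempty sets until only singletons remain. Its width is the largest $|\partial X|$ over all sets that occur. The *carving-width* ${\rm cw}(H)$ is the least width of a carving [20]. It is at least the maximum degree.

**Fact** (Bonnet [4]) *For every constant $C>1$, approximating carving-width within a factor $C$ is NP-hard, even on cubic bipartite graphs.*

All our reductions pass through the following notion. Let $r\ge3$ be a fixed integer. The input of an *$r$-splitter* is a graph $H$, nonnegative integer vertex weights $a$ with total $A\ge1$, and an integer $\kappa\ge1$. Numbers are given in unary. It is promised that

> (P) $V(H)$ has a partition into parts of weight at most $A/r$, with at most $\kappa$ edges between different parts.

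The splitter must return a set $U\subseteq V(H)$ with

$$A/r\le a(U)\le(1-1/r)A\qquad\text{and}\qquad|\partial U|\le r\kappa.\tag{4}$$

The next proof adapts the recursion that Robertson and Seymour [19] use to approximate width parameters.

**Lemma 1** *A polynomial-time $r$-splitter gives a polynomial-time $(2r^3+1)$-approximation for carving-width.*

*Proof* We first show that (P) holds with $\kappa=2rw$ whenever ${\rm cw}(H)\le w$ and every vertex has weight at most $A/r$.

Fix a carving of width at most $w$, and remove parts one at a time. While the remaining weight exceeds $A/r$, choose a minimal set of the carving whose remaining weight exceeds $A/r$. It is not a singleton, and one of its children $Y$ has remaining weight in $(A/2r,\,A/r]$. Remove the remaining vertices of $Y$ as a part. This happens at most $2r$ times, and what is left forms the last part. An edge between two parts lies in $\partial Y$ for the set $Y$ that defined the earlier part. Hence there are at most $2rw$ such edges.

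Now let $w\ge1$ be at least the maximum degree. We try to build a carving of width at most $(2r^3+1)w$, starting from $V(H)$. Let $X$ be a set that is still to be split.

- If $|\partial X|\le2r^3w$, split off any vertex. Both new sets have boundary at most $(2r^3+1)w$.
- Otherwise, let $a(v)$ be the number of edges of $\partial X$ at $v$ for $v\in X$, and zero for $v\notin X$. Then $A=|\partial X|>2r^3w$ and $a(v)\le w\le A/r$. Run the splitter with $\kappa=2rw$, and abort unless it returns a set $U$ satisfying (4) within its time bound. The sets $X\cap U$ and $X\setminus U$ have positive weight, so they are nonempty. Each has boundary at most $(1-1/r)A+2r^2w<A$. Split $X$ into these two sets.

If $w\ge{\rm cw}(H)$, every call satisfies (P) and the construction succeeds. Trying $w$ in increasing order proves the lemma. □

## 4 The reweighting algorithm

The algorithm uses the familiar weighted-sum method [5,13,15], with weights suited to (3).

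> **Reweight.** For $D=1,\dots,|E|+1$, give negative edges weight $1/(\mu_{\rm fp}+D)$ and positive edges weight $1/(\mu_{\rm fn}+D)$, and call the solver. Return the smallest of the repairs given by (3).

**Lemma 2** *Let $f,g,P,Q,D\ge0$ and suppose that $\tau=\frac{f}{P+D}+\frac{g}{Q+D}\le1$, where $0/0=0$. Then $(f-P)^++(g-Q)^+\le\tau D$.*

*Proof* Write $f=\lambda(P+D)$, where $\lambda\le1$ is the first term of $\tau$. Then $f-P\le\lambda D$. Treat $g$ in the same way and add. □

For $D>0$, clearing denominators shows that

$$h(D):=\frac{\mu_{\min}+\delta}{\mu_{\min}+D}+\frac{\mu_{\max}}{\mu_{\max}+D}
=1+\frac{\mu_{\max}(\mu_{\min}+\delta)+\delta D-D^2}{(\mu_{\min}+D)(\mu_{\max}+D)}.\tag{5}$$

Thus $h(D)>1$ for $0<D<\Gamma$, and $h(D)<1$ for $D>\Gamma$.

**Proposition 1** *On every unweighted signed graph,* Reweight *returns a repair of size at most $\Gamma(\mathrm{OPT},\mu_{\rm fp},\mu_{\rm fn})$.*

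*Proof* Put $\delta=\mathrm{OPT}$. We may assume that $\Gamma<|E|$, so the value $D=\lfloor\Gamma\rfloor+1$ is tried. The clustering of an optimal repair has at most $\mu_{\rm fp}$ undeleted false positives, at most $\mu_{\rm fn}$ undeleted false negatives, and at most $\delta$ further errors. Each further error has weight at most $1/(\mu_{\min}+D)$. The weighted cost of this clustering is therefore at most $h(D)<1$, and the solver's clustering costs no more. By Lemma 2, the integer (3) is smaller than $D$, and hence at most $\Gamma$. □

The same proof applies to unweighted BOUNDED MULTICUT with one pair, with a minimum cut as the solver.

## 5 The lower bound

### 5.1 From error budgets to splitters

To cover immutable edges later, we allow several classes of edges. Fix $\ell\ge2$ and positive rationals $b_1,\dots,b_\ell$ and $c_1,\dots,c_\ell$.

**Problem 2** (GAP$(c,b)$) The input is a positive integer $N$ and a star instance whose edges are partitioned into classes $1,\dots,\ell$, where class $\ell$ is $E^-$. It is promised that some clustering makes at most $c_iN$ errors in class $i$, for every $i$. Find a clustering that makes at most $b_iN$ errors in class $i$, for every $i$. □

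If $\sum_ic_i/b_i\le1$, one call to the solver with weights $1/b_i$ solves this problem. We show that nothing more is possible.

**Lemma 3** *If $\sum_ic_i/b_i>1$, then* GAP$(c,b)$ *is hard. This remains true if $N$ is restricted to multiples of any fixed positive integer.*

*Proof* Multiplying $b$ and $c$ by a common integer amounts to restricting $N$ to multiples of that integer. It therefore suffices to prove the first claim for integer vectors.

Let $\sigma=\sum_ic_i/b_i$ and $\theta_i=c_i/(\sigma b_i)$, so that $\sum_i\theta_i=1$. Since $\sigma>1$, we can fix an integer $r\ge3$ with

$$\Big(\theta_i+\frac{\ell}{r}\Big)\frac{r}{r-2}\le\sigma\theta_i\qquad\text{for all }i.\tag{6}$$

We turn an algorithm for GAP$(c,b)$ into an $r$-splitter, which suffices by Lemma 1. Let $(H,a,\kappa)$ be the splitter's input, and set

$$N=(r-2)\kappa A,\qquad T_i=b_ir\kappa A=\frac{r}{r-2}\,b_iN .$$

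*Bundles.* A *positive bundle* of size $m$ between $x$ and $y$ consists of $m$ positive paths of length two, with new middle vertices and with all edges in one class. It causes at least $m$ errors if $x$ and $y$ are separated. If the middle vertices are placed with $x$, it causes exactly $m$ errors in that case and none otherwise.

A *negative bundle* of size $m$ at $x$ consists of $m$ new vertices. Each is joined to $s$ by a negative edge, and to $x$ by a positive bundle of class 1 and size $b_1N+1$. A clustering with at most $b_1N$ errors of class 1 places these $m$ vertices with $x$. If the whole bundle is placed with $x$, it causes $m$ errors of class $\ell$ when $x$ is with $s$, and no errors otherwise.

*The instance.* Take a vertex $s$ and, for each $v\in V(H)$, vertices $v_1,\dots,v_{\ell-1}$. Write $v_0=s$. Add the following bundles.

1. For each $v$ and $1\le i<\ell$, a positive bundle of class $i$ and size $b_ir\kappa\,a(v)$ between $v_{i-1}$ and $v_i$. We call it *link $i$ of $v$*.
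2. For each $v$, a negative bundle of size $b_\ell r\kappa\,a(v)$ at $v_{\ell-1}$. We call it *link $\ell$ of $v$*.
3. For each edge $uv$ of $H$ and $1\le j<\ell$, a positive bundle of class 1 and size $b_1A$ between $u_j$ and $v_j$.

This is a simple unweighted star instance of polynomial size. The sizes of the links with index $i$ sum to $T_i$.

*The promise holds.* Take a partition as in (P). For $i=1,\dots,\ell-1$ in turn, put unused parts into a group $V_i$ until its weight reaches $\theta_iA$ or no part is left. Put the remaining parts into $V_\ell$. Then $a(V_i)\le(\theta_i+1/r)A$ for every $i$.

Form two clusters. The first contains $s$ and all $v_j$ such that $v\in V_i$ and $j<i$. The second contains the other $v_j$. Place the vertices inside bundles as described above.

For $v\in V_i$, only link $i$ of $v$ causes errors. The bundles of item 3 cause errors only for edges of $H$ between different parts. They contribute at most $(\ell-1)\kappa b_1A=(\ell-1)T_1/r$ errors, all of class 1. By (6), the number of errors in class $i$ is at most

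$$(\theta_i+\ell/r)\,T_i\le\sigma\theta_ib_iN=c_iN.$$

*Every answer reveals a balanced cut.* Consider any clustering with at most $b_iN$ errors in each class $i$. For $1\le j<\ell$, let $U_j$ be the set of all $v$ such that $v_j$ is in the cluster of $s$. Put $U_0=V(H)$ and $U_\ell=\emptyset$. For $v\in U_{i-1}\setminus U_i$, link $i$ of $v$ causes at least as many errors of class $i$ as its size. Hence $b_ir\kappa\,a(U_{i-1}\setminus U_i)\le b_iN$, and so

$$a(U_{i-1})-a(U_i)\le(1-2/r)A\qquad(1\le i\le\ell).\tag{7}$$

Let $j\ge1$ be the first index with $a(U_j)\le(1-1/r)A$. By (7), $a(U_j)>A/r$, and in particular $j<\ell$. Every edge of $\partial U_j$ causes at least $b_1A$ errors of class 1 in its bundle from item 3. Therefore $|\partial U_j|\le N/A\le r\kappa$, and $U_j$ satisfies (4). □

### 5.2 The threshold

**Theorem 1**

*(a) A repair of size at most $\Gamma(\mathrm{OPT},\mu_{\rm fp},\mu_{\rm fn})$ can be found in polynomial time on star instances. With a solver, this holds on all unweighted signed graphs.*

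*(b) Fix $\varepsilon>0$ and nonnegative integers $\delta,p,q$ with $\Gamma(\delta,p,q)>\delta$. Given $N$ and a star instance with $\mu_{\rm fp}=pN$, $\mu_{\rm fn}=qN$ and $\mathrm{OPT}\le\delta N$, it is hard to find a repair of size at most $(1-\varepsilon)\,\Gamma(\delta N,pN,qN)$.*

*Both statements also hold for unweighted* BOUNDED MULTICUT *with one pair.*

*Proof* Part (a) follows from Proposition 1 and Observation 1.

For (b), write $\Gamma=\Gamma(\delta,p,q)$ and note that $\Gamma(\delta N,pN,qN)=N\Gamma$. Choose a positive rational $D$ with $(1-\varepsilon)\Gamma\le D<\Gamma$. Take $\ell=2$ and $b=(q+D,\,p+D)$. Let $c$ be the vector $(q,p)$ with $\delta$ added to a smallest entry. By (2), the condition $\Gamma>\delta$ says precisely that both entries of $c$ are positive. By (5), $c_1/b_1+c_2/b_2=h(D)>1$.

Give an instance of GAP$(c,b)$ the bounds $\mu_{\rm fp}=pN$ and $\mu_{\rm fn}=qN$. Its promise implies $\mathrm{OPT}\le\delta N$. The clustering of a repair of size at most $DN$ has at most $(q+D)N$ false negatives and at most $(p+D)N$ false positives. It therefore solves GAP$(c,b)$, and Lemma 3 applies. Observation 1 transfers the result to BOUNDED MULTICUT. □

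In the excluded case $\Gamma=\delta$, part (a) already gives an optimal repair.

### 5.3 Remarks

*Other cut problems.* In the minimum-size bounded-capacity cut problem, one seeks a set of least vertex weight that contains $s$ and has cut capacity at most a given budget. For any $0<\lambda<1$, Hayrapetyan et al. [13] lose a factor $1/\lambda$ in capacity and a factor $1/(1-\lambda)$ in weight. In the min-max $s$–$t$ cut problem, the edges carry $\ell$ cost functions and the largest of the $\ell$ costs is minimized. Summing the costs gives an $\ell$-approximation. Both algorithms are optimal.

**Corollary 1** *On undirected graphs, the following tasks are hard:*

*(a) approximating vertex-weighted minimum-size bounded-capacity cut with constant factors $\beta_1,\beta_2$ such that $1/\beta_1+1/\beta_2>1$;*

*(b) approximating min-max $s$–$t$ cut within $\ell-\varepsilon$, for any fixed $\ell\ge2$ and $\varepsilon>0$.*

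*Proof* We may assume that the factors are rational. For (a), use GAP$((1,1),(\beta_1,\beta_2))$. Keep the positive edges, use the budget $N$, and give weight 1 to the negative neighbors of $s$ and weight 0 to all other vertices. For (b), use $c_i=1$ and $b_i=\ell-\varepsilon$. In the graph of Observation 1, let the $i$th cost function be the indicator of class $i$. □

*Algorithms that return only $\Delta E$.* Suppose that an algorithm achieves one of the guarantees shown hard in Theorems 1 and 2 without exhibiting a clustering, and that every set it returns does belong to a repair. Our reduction then gives a polynomial-time test that accepts whenever (P) holds, and accepts only if a set satisfying (4) exists.

In the proof of Lemma 1, call $X$ an *obstacle for $w$* if $|\partial X|>2r^3w$ and the test rejects the input defined by $X$. An obstacle certifies ${\rm cw}(H)>w$. If there is none, then ${\rm cw}(H)\le(2r^3+1)w$. Take the least admissible $w$ that has no obstacle. A nondeterministic machine can guess a carving of width at most $(2r^3+1)w$ and an obstacle for $w-1$, the latter being unnecessary if $w$ is the maximum degree. It thus obtains an approximation whose quality it can verify. By the Fact, NP = coNP follows.

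## 6 Revised error bounds and immutable edges

In the interactive framework of [10], the user may declare edges *immutable*. Such an edge may be one of the tolerated errors, but it may not belong to $\Delta E$. The system, for its part, may propose larger error bounds. This makes a purely multiplicative guarantee possible.

Fix rationals $\alpha,\beta_{\rm fp},\beta_{\rm fn}\ge1$. Whenever a repair exists, an *$(\alpha,\beta_{\rm fp},\beta_{\rm fn})$-approximation* must return a repair for the revised bounds $\lceil\beta_{\rm fp}\mu_{\rm fp}\rceil$ and $\lceil\beta_{\rm fn}\mu_{\rm fn}\rceil$ of size at most $\alpha\cdot\mathrm{OPT}$. Here OPT refers to the original bounds.

**Theorem 2** *On star instances, an $(\alpha,\beta_{\rm fp},\beta_{\rm fn})$-approximation can be computed in polynomial time if the relevant condition below holds, and is hard otherwise.*

*(a) Without immutable edges: every two of the numbers $1/\alpha$, $1/\beta_{\rm fp}$, $1/\beta_{\rm fn}$ sum to at most 1.*

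*(b) With immutable edges: $1/\alpha+1/\beta_{\rm fp}+1/\beta_{\rm fn}\le1$.*

*With a solver, the algorithms work on all unweighted signed graphs.*

*Proof* *Upper bounds.* Let $P$ and $Q$ be the revised bounds on false positives and false negatives. We try all $\delta\in\{0,\dots,|E|\}$ and keep the smallest repair found, so we may assume $\delta=\mathrm{OPT}$. Put $D=\alpha\delta$ and call the solver with the following weights.

| | deletable | immutable |
|---|---|---|
| negative edge | $1/(P+D)$ | $1/P$ |
| positive edge | $1/(Q+D)$ | $1/Q$ |

If a denominator is zero, use weight 2. The clustering $\mathcal C^*$ of an optimal repair errs on no such edge.

A clustering of cost at most 1 has at most $P$ immutable false positives and at most $Q$ immutable false negatives. Its excess over the revised bounds can therefore be removed by deleting deletable edges only. By Lemma 2, this excess is at most $D$. It remains to show that $\mathcal C^*$ costs at most 1.

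In case (b), its undeleted false positives cost at most $1/\beta_{\rm fp}$, its undeleted false negatives at most $1/\beta_{\rm fn}$, and its deleted errors at most $1/\alpha$.

In case (a), charge all $\delta$ deleted errors at the larger of the two weights. By symmetry, suppose that this is the weight of the negative edges. The cost is then at most

$$\frac{\mu_{\rm fp}+\delta}{\beta_{\rm fp}\mu_{\rm fp}+\alpha\delta}+\frac1{\beta_{\rm fn}}\le\max\Big\{\frac1{\beta_{\rm fp}},\frac1\alpha\Big\}+\frac1{\beta_{\rm fn}}\le1 .$$

*Lower bounds.* We use Lemma 3, with $N$ a multiple of the denominators of $\beta_{\rm fp}$ and $\beta_{\rm fn}$. Let $d$ be a large fixed integer. In the first three rows below, no edge is immutable. In the last row there are three classes, and classes 2 and 3 are immutable.

| sum exceeding 1 | $(\mu_{\rm fn},\mu_{\rm fp})$ | $c$ | OPT at most | $b$ |
|---|---|---|---|---|
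| $\frac1{\beta_{\rm fn}}+\frac1{\beta_{\rm fp}}$ | $(N,N)$ | $(1,1)$ | $0$ | $(\beta_{\rm fn},\ \beta_{\rm fp})$ |
| $\frac1\alpha+\frac1{\beta_{\rm fp}}$ | $(0,dN)$ | $(1,d)$ | $N$ | $(\alpha,\ \beta_{\rm fp}d+\alpha)$ |
| $\frac1{\beta_{\rm fn}}+\frac1\alpha$ | $(dN,0)$ | $(d,1)$ | $N$ | $(\beta_{\rm fn}d+\alpha,\ \alpha)$ |
| $\frac1\alpha+\frac1{\beta_{\rm fn}}+\frac1{\beta_{\rm fp}}$ | $(N,N)$ | $(d,1,1)$ | $dN$ | $(\alpha d+\beta_{\rm fn},\ \beta_{\rm fn},\ \beta_{\rm fp})$ |

In each row, the promise of GAP$(c,b)$ gives the stated bound on OPT. Every error of an approximate repair is either deleted or tolerated, so its clustering makes at most $b_iN$ errors in class $i$. Finally, $\sum_ic_i/b_i$ tends to the sum in the first column as $d\to\infty$. For large $d$ it exceeds 1, and Lemma 3 applies. □

For $\alpha=\beta_{\rm fp}=\beta_{\rm fn}$, the threshold is 2 in case (a) and 3 in case (b).

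## 7 Complete graphs

When every pair of vertices is labeled, ordinary correlation clustering has a constant-factor approximation [3]. Deleting all errors of such a clustering replaces the logarithm in (1) by a constant. We show that this approximability is lost when the two kinds of error are measured separately. No solver is assumed in this section.

**Theorem 3** *Fix any integer $\beta\ge1$. Given a complete unweighted signed graph and bounds $1\le\mu_{\rm fn}\le\mu_{\rm fp}$ that some clustering meets, it is hard to find a clustering with at most $\beta\mu_{\rm fp}$ false positives and at most $\beta\mu_{\rm fn}$ false negatives.*

*Proof* We construct an $r$-splitter for $r=33\beta$. Let $(H,a,\kappa)$ satisfy (P), let $n=|V(H)|$, and put $R=r(\kappa+n)$. For each $v\in V(H)$, add $a(v)R$ new vertices that form a positive clique together with $v$. The edges of $H$ are also positive, and all other pairs are negative. Set

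$$\mu_{\rm fn}=\kappa,\qquad\mu_{\rm fp}=2A^2R^2/r .$$

Extend the partition in (P) by keeping each clique together. This clustering has at most $\kappa$ false negatives. There are at most $2AR$ vertices, and each cluster contains at most $AR/r+n\le2AR/r$ of them. So at most $\mu_{\rm fp}$ pairs lie inside clusters, and both bounds are met.

Now consider a clustering that meets the bounds up to the factor $\beta$. It splits no clique, since that would cause at least $R>\beta\kappa$ false negatives. Suppose that the vertices of $H$ in some cluster weigh more than $A/2$. By (P), each of them weighs at most $A/r\le A/4$. Counting pairs of new vertices from different cliques gives more than

$$\frac12\cdot\frac{AR}{2}\cdot\frac{AR}{4}=\frac{A^2R^2}{16}>\frac{2A^2R^2}{33}=\beta\mu_{\rm fp}$$

false positives, a contradiction.

Every cluster therefore has weight at most $A/2$. Collect clusters until their weight first reaches $A/4$, and let $U$ be the set of their vertices in $H$. Then $A/4\le a(U)\le3A/4$ and $|\partial U|\le\beta\kappa$. So (4) holds, and Lemma 1 applies. □

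LambdaCC [21] is the problem of minimizing $(1-\lambda)\,{\rm fn}(\mathcal C)+\lambda\,{\rm fp}(\mathcal C)$ on a complete signed graph, where $\lambda\in(0,1)$ is part of the input.

**Corollary 2** *For every constant $C$, it is hard to approximate LambdaCC within a factor $C$. It is also hard to find a repair of size at most $C(\mathrm{OPT}+\mu_{\rm fn})$ on complete graphs.*

*Proof* Let $C$ be an integer and take an instance as in Theorem 3. For $\lambda=\mu_{\rm fn}/(\mu_{\rm fp}+\mu_{\rm fn})$, the LambdaCC objective is proportional to ${\rm fn}/\mu_{\rm fn}+{\rm fp}/\mu_{\rm fp}$, whose minimum is at most 2. A $C$-approximation thus achieves $\beta=2C$. For the second claim, $\mathrm{OPT}=0$ and $\mu_{\rm fn}\le\mu_{\rm fp}$, so the clustering of the repair achieves $\beta=C+1$. □

## 8 Related work

The closest work is that of Geerts and Ndindi [10], who introduced both bounded problems and immutable edges, and proved (1) and NP-completeness. Their hardness proof sets both bounds to zero. In that case the problem on general graphs is equivalent to MULTICUT [8], which has no constant-factor approximation under the Unique Games Conjecture [6]. These results give no lower bound for star instances or for a single pair.

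Weighted sums are a standard route to bicriteria guarantees [15]. For cuts they were used by Burch et al. [5] and Hayrapetyan et al. [13]. Our upper bounds apply this method, and our main contribution lies in the matching lower bounds.

The idea of encoding a balanced cut as an $s$–$t$ cut with two cost functions is due to Papadimitriou and Yannakakis [17], who used it to exclude a fully polynomial approximation scheme. Lemma 3 is a layered version of that idea which tolerates constant-factor losses. Chestnut and Zenklusen [7] relate cuts with one exact budget to densest subgraphs. Kasperski and Zieliński [14] prove almost logarithmic hardness for min-max cut when the number of cost functions is unbounded. Under the Small-Set Expansion Hypothesis, Raghavendra et al. [18] show that graphs which split cheaply into many parts are hard to tell from graphs without cheap balanced cuts. Ghoshal and Lee [11] use that hypothesis to turn integrality gaps of globally constrained problems into hardness results, much in the spirit of Example 1.

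On complete graphs, Gleich et al. [12] prove a logarithmic integrality gap for LambdaCC. They also prove Unique Games hardness for its two-cluster variant, whereas Corollary 2 concerns the unrestricted problem. When no false positive is allowed, minimizing false negatives is Unique Games hard below a factor of 2 [1,2]. Froese et al. [9] show that cluster editing is W[1]-hard when parameterized by the number of deletions, that is, of false negatives.

The passage from our reductions to P = NP rests entirely on Bonnet's preprint [4] and, through it, on [16]. The reductions themselves, which are Turing reductions, use neither result.

## 9 Conclusion

Even an exact solver for ordinary correlation clustering cannot remove the error bounds from the guarantee (1). On unweighted graphs it improves the guarantee to $\Gamma(\mathrm{OPT},\mu_{\rm fp},\mu_{\rm fn})$, and any further constant-factor improvement is hard. When bounds may be revised, the corresponding factors are 2 without immutable edges and 3 with them. Our results do not decide whether the logarithm in (1) is necessary on general graphs, a question that includes the approximability of MULTICUT. It also remains open how fast the factor in Theorem 3 must grow with the size of the graph.
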